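# Mesh-independent superlinear convergence of nonsmooth Newton methods for saddle point systems with polyhedral constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the nonsmooth Schur–Newton method for set-valued saddle point problems with vector-valued unknowns, nodal polyhedral constraints, and singular potentials. The leading matrix only has to be spectrally equivalent to a graph Laplacian, so no maximum principle is involved. Assume that the singular values of the coupling matrix decay algebraically and that the Newton matrices are uniformly elliptic. Then $\nu$ damped Newton steps reduce the error by a factor $(c/\log^\gamma(\nu+1))^\nu$, independently of the dimension, the obstacles and the potentials, and without strict complementarity. Up to the value of $\gamma$, this is the exact worst case in this class. For multicomponent Cahn–Hilliard systems with fixed time step, fixed interface parameter, nondegenerate mobility and all phases present, we obtain superlinear convergence uniformly on sufficiently fine shape regular meshes and down to zero temperature.

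## 1. Introduction

This paper is concerned with the convergence speed of Newton methods for

$$(1.1)\qquad u^*\in\mathbb R^n,\ w^*\in\mathbb R^m:\qquad \begin{pmatrix}F&B^T\\ B&-C\end{pmatrix}\begin{pmatrix}u^*\\ w^*\end{pmatrix}\ni\begin{pmatrix}f\\ g\end{pmatrix}.$$

Here $F$ is the sum of a symmetric positive definite (s.p.d.) matrix $A$ and the subdifferential of a nodal potential. The leading example is a time step for a multicomponent Cahn–Hilliard system [1, 7]. There the nodal values of $u$ lie in the Gibbs simplex, and the potential is logarithmic for positive temperature and of obstacle type for zero temperature.

Gräser and Kornhuber [6] apply a damped Newton method to the nonlinear Schur complement of (1.1) and prove global convergence. In the remark following their Theorem 4.2, they ask for superlinear convergence on a domain that does not depend on the dimension. The method was extended to multicomponent systems in [7], where its robustness for vanishing temperature is observed numerically.

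Superlinear convergence in function space is well understood for superposition operators [8, 16], including globalization through the dual problem [17]. The mesh independence principle of Hintermüller and Ulbrich [9] provides any prescribed linear rate, locally and under strict complementarity. For Cahn–Hilliard problems, however, $F^{-1}$ is the solution operator of an obstacle problem. The closest results are those of Christof and Wachsmuth [3, 4], who prove Newton differentiability of this operator for scalar unilateral and bilateral problems. Their argument starts from pointwise convexity of the solution map. That property comes from the maximum principle, which is lost for coupled systems and on general meshes. Their results also give no rate that is uniform in the data or the discretization. A recent splitting method for multicomponent systems converges linearly with a mesh-dependent bound [11].

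We take a different route. Instead of estimating the linearization error at a given distance from the solution, we count the dyadic distances at which it is not small. This number is bounded independently of the dimension and the data (Theorem 3.1). The polyhedra may have degenerate vertices, and the components may be coupled arbitrarily, even nonlocally. Logarithmic potentials need no separate analysis, because they can be reproduced by obstacle problems on larger graphs.

It follows that all but boundedly many Newton steps are undamped and contract by any prescribed factor (Theorem 4.1). Together with a lower bound (Theorem 4.2), this shows that the worst-case number of steps for an error reduction by $\mathrm{tol}$ has the exact order

$$(1.2)\qquad \frac{\log(1/\mathrm{tol})}{\log\log\log(1/\mathrm{tol})}$$

in the class defined by (A1)–(A4) below with $r=\infty$. The lower bound uses dense matrices, so a faster rate for Cahn–Hilliard problems is not excluded. All subproblems are assumed to be solved exactly, and the exponents are not optimized.

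Counting exceptional scales is the principle of quantitative differentiation [2]. The use of lattice operations in the sensitivity analysis of obstacle problems goes back to Mignot [12].

Section 2 states the assumptions. Section 3 bounds the number of exceptional scales. The convergence results are collected in Section 4 and applied to optimal control and Cahn–Hilliard systems in Section 5.

## 2. Set-valued saddle point problems

### 2.1. General assumptions and notation

Let $\mathcal N$ be a finite set of nodes. We identify $\mathbb R^n$ with the functions $v=(v_p)_{p\in\mathcal N}$ with values in $\mathbb R^N$. For an s.p.d. matrix $M$, we write $\|x\|_M^2=\langle Mx,x\rangle$. We add a ground node $o$ at which all functions vanish. Weights $\omega_{pq}\ge0$ then define the graph energy

$$[v]^2=\sum_{\{p,q\}\subset\mathcal N\cup\{o\}}\omega_{pq}|v_p-v_q|^2$$

of a scalar or vector-valued function. We fix an s.p.d. matrix $M\in\mathbb R^{m,m}$ and nonzero vectors $\ell_1,\dots,\ell_J\in\mathbb R^N$, and we impose the following conditions.

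**(A1)** $A$ is s.p.d., and $\kappa^{-1}[v]\le\|v\|_A\le\kappa[v]$ holds for all $v$, with some graph energy and some $\kappa\ge1$.

**(A2)** $F=\partial\varphi$, where

$$\varphi(v)=\tfrac12\langle Av,v\rangle+\sum_{p,j}\Phi_{pj}(\ell_j\cdot v_p).$$

Each $\Phi_{pj}:\mathbb R\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous. The interior of its domain is $(a_{pj},\infty)$ with $-\infty\le a_{pj}<\infty$, and there $\Phi_{pj}$ has a concave derivative. For each $p$, some $\xi\in\mathbb R^N$ satisfies $\ell_j\cdot\xi>a_{pj}$ for all $j$.

**(A3)** There are $\sigma,\alpha>0$ such that the $i$-th singular value of $A^{-1/2}B^TM^{-1/2}$ is at most $\sigma i^{-\alpha}$. The matrix $C$ is symmetric with $0\le C\le\sigma^2M$.

Condition (A2) admits the indicator function of $[a,\infty)$, the entropy $(x-a)\log(x-a)$, the barrier $-\log(x-a)$, and the penalty $((a-x)^+)^2$, each with an arbitrary positive weight. No constant below depends on the $\Phi_{pj}$ or on the weights $\omega_{pq}$.

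### 2.2. Nonlinear Schur complement and its linearization

The map $F^{-1}$ is nonexpansive from $\|\cdot\|_{A^{-1}}$ to $\|\cdot\|_A$. By [6, Section 2.2], problem (1.1) is equivalent to $H(w^*)=0$, where

$$H(w)=-BF^{-1}(f-B^Tw)+Cw+g$$

is the gradient of the convex functional $h(w)=\varphi^*(f-B^Tw)+\frac12\langle Cw,w\rangle+\langle g,w\rangle$.

Let $u=F^{-1}(y)$. We call $(p,j)$ *active* if $\ell_j\cdot u_p=a_{pj}$, and we set

$$V(y)=\{v\mid \ell_j\cdot v_p=0\text{ for all active }(p,j)\}.$$

Let $\Phi''_{pj}$ denote the left derivative of $\Phi'_{pj}$. We define $G(y)z$ as the solution $v\in V(y)$ of

$$(2.1)\qquad \langle Av,\tilde v\rangle+\sum_{(p,j)\text{ inactive}}\Phi''_{pj}(\ell_j\cdot u_p)(\ell_j\cdot v_p)(\ell_j\cdot\tilde v_p)=\langle z,\tilde v\rangle\qquad\forall\tilde v\in V(y).$$

The Newton matrix is

$$S(w)=BG(f-B^Tw)B^T+C.$$

For box constraints this is the truncated Schur complement in [6, (4.13)]. With $\Lambda=2\sigma^2$, we have $0\le S(w)\le\Lambda M$, and $H$ is $\Lambda$-Lipschitz from $\|\cdot\|_M$ to $\|\cdot\|_{M^{-1}}$.

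**Lemma 2.1.** *For all $w,e\in\mathbb R^m$, we have $\frac{d}{dt}H(w+te)=S(w+te)e$ for almost every $t$.*

*Proof.* Let $u(t)=F^{-1}(y+tz)$. A Lipschitz function has zero derivative almost everywhere on the preimage of a countable set. Hence, for almost every $t$, the derivative $u'(t)$ exists, and $\ell_j\cdot u_p'(t)=0$ whenever $\ell_j\cdot u_p(t)$ is $a_{pj}$ or a kink of $\Phi'_{pj}$. In particular, $u'(t)\in V(y+tz)$.

Pairs that are inactive at $t$ remain inactive nearby. We may therefore test the optimality condition near $t$ with any $\tilde v\in V(y+tz)$ and differentiate at $t$. This gives $u'(t)=G(y+tz)z$. ∎

The convergence results need one more condition.

**(A4)** There are a zero $w^*$ of $H$ and numbers $\mu>0$, $r\in(0,\infty]$ such that $S(w)\ge\mu M$ whenever $\|w-w^*\|_M\le r$.

If $C\ge\mu M$, then (A4) holds with $r=\infty$.

## 3. Uniform semismoothness

In Sections 3.1 and 3.2, the symbol $\lesssim$ hides constants that depend only on $\kappa$ and $\ell_1,\dots,\ell_J$. We fix $y^*\in\mathbb R^n$ and an integer $R\ge2$. We consider finitely many points $y_k=y^*+t_kz_k$ with

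$$(3.1)\qquad 0<t_{k+1}\le t_k/2,\qquad \|z_k\|_{A^{-1}}\le1,\qquad\|z_k-z_i\|_{A^{-1}}\le R^{-14}.$$

They approach $y^*$ from almost the same direction. We write

$$u^*=F^{-1}(y^*),\qquad u_k=F^{-1}(y_k),\qquad v_k=(u_k-u^*)/t_k,\qquad V_k=V(y_k),$$

so that $\|v_k\|_A\le1$. Our aim is to show that $v_k$ is close to $G(y_k)z_k$ for some $k$, provided that there are enough points.

### 3.1. Polyhedral constraints

We first assume (A1) and $F=A+\partial I_K$ with a nonempty set

$$K=\{v\mid \ell_j\cdot v_p\ge a_{pj}\text{ for all }p,j\}.$$

Interior points are not needed here. The multiplier $\lambda=Au^*-y^*$ has the form $\lambda_p=\sum_j\lambda_{pj}\ell_j$, where $\lambda_{pj}\ge0$ vanishes unless $(p,j)$ is active at $u^*$. Moreover,

$$(3.2)\qquad Au_k-y_k=\lambda+t_k(Av_k-z_k).$$

Positive and negative parts are replaced by the following construction. Subdivide $\mathbb R^N$ into a fan of simplicial cones such that no form $\ell_j$ changes sign on any cone. Let $\mathcal E$ be the set of unit vectors spanning its rays. The coordinates of $\xi$ in a cone containing it define Lipschitz functions $\pi_e\ge0$ with $\pi_e(0)=0$ and

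$$(3.3)\qquad \xi=\sum_{e\in\mathcal E}\pi_e(\xi)\,e,\qquad(\ell_j\cdot\xi)^\pm=\sum_{e\in\mathcal E}\pi_e(\xi)\,(\ell_j\cdot e)^\pm.$$

Applied node by node, they satisfy $[\pi_e(v)]\lesssim[v]$.

**Lemma 3.1.** *Among any $\exp(2R^{28})$ or more points satisfying (3.1), there are $R^4+2$ points for which $\|v_k-v_i\|_A\lesssim R^{-7}$.*

*Proof.* The vectors $X_k=(\pi_e(v_k))_{e\in\mathcal E}$ are bounded in the Hilbert norm $(\sum_e[\,\cdot\,]^2)^{1/2}$. Let $D=R^{28}$. Take the first $3^DR^{14}$ indices and subdivide them $D$ times into consecutive thirds. The means of $X_k$ over the resulting intervals form a martingale, whose $D$ increments are orthogonal. Hence some interval has thirds $I_1<I_2<I_3$ whose means $X^1,X^2,X^3$ differ by $\lesssim D^{-1/2}=R^{-14}$. Each third contains at least $R^{14}$ indices.

Let $\bar v$ be the mean of $v_k$ over $I_2$, and define nodewise

$$\hat v=\sum_{e\in\mathcal E}\min(X^1_e,X^3_e)\,e.$$

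Since $\min(X^1_e,X^3_e)=X_e^1-(X_e^1-X_e^3)^+$ and $\bar v=\sum_eX_e^2e$, we have $\|\hat v-\bar v\|_A\lesssim R^{-14}$. By (3.3),

$$(3.4)\qquad(\ell_j\cdot\hat v_p)^\pm\le\frac1{|I|}\sum_{i\in I}(\ell_j\cdot v_{i,p})^\pm\qquad\text{for both }I=I_1\text{ and }I=I_3.$$

Let $k\in I_2$. For $i\in I_1$, feasibility of $u_i$ gives $(\ell_j\cdot v_{i,p})^-\le(\ell_j\cdot u_p^*-a_{pj})/t_k$. Thus (3.4) implies $u^*+t_k\hat v\in K$.

Testing the variational inequality for $u_i$ with $u^*$ and using (3.2), we get $0\le\langle\lambda,v_i\rangle\le t_i$. Also, $\ell_j\cdot v_{i,p}\ge0$ whenever $\lambda_{pj}>0$. Hence (3.4) with $I=I_3$ yields

$$\langle\lambda,\hat v\rangle\le|I_3|^{-1}\sum_{i>k}t_i\le R^{-14}t_k.$$

Testing the inequality for $u_k$ with $u^*+t_k\hat v$ now gives $\langle Av_k-z_k,v_k-\hat v\rangle\le R^{-14}$. Replacing $\hat v$ by $\bar v$, and $z_k$ by a fixed member $z$ of the family, costs $\lesssim R^{-14}$. Consequently,

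$$\frac1{|I_2|}\sum_{k\in I_2}\|v_k-\bar v\|_A^2=\frac1{|I_2|}\sum_{k\in I_2}\langle Av_k-z,v_k-\bar v\rangle\lesssim R^{-14}.$$

At least half of these $v_k$ lie within a distance $\lesssim R^{-7}$ of $\bar v$, and $R^{14}/2\ge R^4+2$. ∎

We keep only the points provided by Lemma 3.1 and number them $k=0,\dots,L+1$, where $L=R^4$. Their difference quotients almost agree, but this does not yet control the active sets. The next lemma shows that $V_k$ is rarely too small.

**Lemma 3.2.** $\displaystyle\frac1L\sum_{k=1}^L\operatorname{dist}_A(v_k,V_k)^2\lesssim R^{-2}$.

*Proof.* Regard each edge $\{p,q\}$ as a unit interval with measure $\omega_{pq}\,dx$, and extend the $v_k$ linearly. Then $[v_k]^2=\int|v_k'|^2$. If $v$ is any Lipschitz function on this network that vanishes at $o$, its nodal values satisfy $[v]^2\le\int|v'|^2$. All functions constructed below are Lipschitz and vanish at $o$. With $\Delta=\max_i|v_i'-v_0'|$, we have

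$$(3.5)\qquad\int\Delta^2\lesssim LR^{-14},\qquad\int|v_0'|^2\lesssim1.$$

Divide $\{1,\dots,L\}$ into $R^2$ blocks of $R^2$ consecutive indices.

*Step 1: a single form.* Fix $j$. At each point of the network, put $g_k=t_k\,\ell_j\cdot v_k$. Let $\hat g$ be the largest convex function on $[t_{L+1},t_0]$ with $\hat g(t_k)\le g_k$ for all $k$. Its slopes $s_k$ on $[t_{k+1},t_k]$ satisfy $s_0\ge\dots\ge s_L$. For a block $I=\{k_1,\dots,k_2\}$ and $k\in I$, define

$$b_k=\frac{g_k-\hat g(t_k)}{t_k}\ge0,\qquad q_k=\operatorname{med}(0,s_{k-1},s_k),\qquad q=\operatorname{med}(0,s_{k_1-1},s_{k_2}),$$

and $T_k=|q_k-q|+2b_k$, where med denotes the median. These functions have three properties.

(a) *If $(p,j)$ is active at $u_k$, then $q=T_k=0$ at $p$.* Indeed, feasibility of all $u_i$ gives $g_k=\min_ig_i$ at $p$. Thus $b_k=0$ and $s_{k-1}\ge0\ge s_k$.

(b) *For $i<k$ in $I$,*

$$\Big|\ell_j\cdot\frac{t_iv_i-t_kv_k}{t_i-t_k}-q\Big|\le T_i+T_k.$$

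Indeed, the secant slope of $\hat g$ between $t_k$ and $t_i$ lies in $[s_{k-1},s_i]\subset[q_k,q_i]$. It differs from $(g_i-g_k)/(t_i-t_k)$ by at most $2b_i+2b_k$.

(c) *With $\Sigma_{I,j}=\{s_{k_2}<0<s_{k_1-1}\}$, almost everywhere*

$$|q'-\ell_j\cdot v_0'|+|T_k'|\lesssim\Delta+|v_0'|\,\mathbf 1_{\Sigma_{I,j}}.$$

To see this, recall that derivatives of Lipschitz functions agree almost everywhere on the set where the functions agree. At each point, $s_k$ equals one of the quotients $(g_i-g_l)/(t_i-t_l)$, so $|s_k'-\ell_j\cdot v_0'|\lesssim\Delta$. Similarly, $\hat g(t_k)/t_k$ equals one of finitely many fixed convex combinations of the $\ell_j\cdot v_i$, so $|b_k'|\lesssim\Delta$. Outside $\Sigma_{I,j}$, both $q$ and $q_k$ equal one of the slopes. Inside, they equal a slope or zero. This proves (c).

Because the slopes are ordered, the sets $\Sigma_{I,j}$ of different blocks are disjoint.

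*Step 2: all forms together.* Write $q^j$ and $T_k^j$ for the functions of Step 1. Let $\mathcal Z$ be the finite set of nonzero vectors $\zeta$ of minimal support with $\sum_j\zeta_j\ell_j=0$, scaled so that the smallest nonzero $|\zeta_j|$ is $1$. By [14, Theorem 22.6], a system

$$(3.6)\qquad|\ell_j\cdot\xi-q^j|\le r^j,\qquad j=1,\dots,J,$$

with $r^j\ge0$ is solvable if and only if $|\sum_j\zeta_jq^j|\le\sum_j|\zeta_j|r^j$ for all $\zeta\in\mathcal Z$. Set

$$\Xi_k=\max_{\zeta\in\mathcal Z}\Big(\Big|\sum_j\zeta_jq^j\Big|-2\sum_j|\zeta_j|T_k^j\Big)^+,\qquad r_k^j=2T_k^j+\min(|q^j|,\Xi_k),$$

with $\Xi_k=0$ if $\mathcal Z$ is empty.

System (3.6) with the radii $r_k^j$ is solvable at every point. If $|q^j|\ge\Xi_k$ for some $j$ in the support of $\zeta$, the criterion follows from the definition of $\Xi_k$. Otherwise it follows from the triangle inequality.

By (b), $|\sum_j\zeta_jq^j|\le\sum_j|\zeta_j|(T_i^j+T_k^j)$ for distinct $i,k\in I$. So each $\zeta$ gives a positive term in $\Xi_k$ for at most one $k\in I$, and

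$$(3.7)\qquad\sum_{k\in I}\mathbf 1_{\{\Xi_k>0\}}\le|\mathcal Z|.$$

Let $\hat v_k$ be the pointwise Euclidean projection of $v_k$ onto the solution set of (3.6) with radii $r_k^j$. By (a), its nodal values belong to $V_k$. The difference $\hat v_k-v_k$ is the least-norm solution of the system with centers $q^j-\ell_j\cdot v_k$. On the convex set of solvable systems, this solution is a Lipschitz function of the centers and radii, with a constant depending only on the $\ell_j$ [18]. Thus (c) gives

$$|(\hat v_k-v_k)'|\lesssim\Delta+|v_0'|\Big(\sum_j\mathbf 1_{\Sigma_{I,j}}+\mathbf 1_{\{\Xi_k>0\}}\Big).$$

Square, integrate, and average over $k$. The assertion follows from (3.5), (3.7), and the disjointness of the sets $\Sigma_{I,j}$. ∎

Next we show that $V_k$ is rarely too large. Let $P_k$ be the $A$-orthogonal projection onto $V_k$, and let $f_k=z_k-Av_k$.

**Lemma 3.3.** $\displaystyle\frac1L\sum_{k=1}^L\|P_kA^{-1}f_k\|_A\lesssim R^{-1}$.

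*Proof.* We have $\|f_0\|_{A^{-1}}\le2$ and $\|f_k-f_0\|_{A^{-1}}\lesssim R^{-7}$. The multiplier $Au_k-y_k$ annihilates $V_k$, so (3.2) shows that $t_kf_k$ and $\lambda$ agree as functionals on $V_k$. Subtracting these identities for $i<k$, we obtain

$$(3.8)\qquad|\langle f_0,v\rangle|\lesssim R^{-7}\|v\|_A\qquad\forall v\in V_i\cap V_k.$$

It suffices to show $\sum_k\langle f_0,\tilde v_k\rangle\lesssim L/R$ for arbitrary $\tilde v_k\in V_k$ with $\|\tilde v_k\|_A\le1$. Fix $e\in\mathcal E$ and put $x_k=\pi_e(\tilde v_k)\ge0$. By (3.3), $xe\in V_k$ for every scalar function $x$ that vanishes wherever $x_k$ does. With $M_0=0$ and $M_i=\max(x_1,\dots,x_i)$, telescoping gives

$$\sum_{k=1}^Lx_k=M_L+\sum_{1\le i<k\le L}x_{ik},\qquad x_{ik}=\min(x_k,M_i)-\min(x_k,M_{i-1}).$$

Here $[M_i]^2\le\sum_l[x_l]^2\lesssim L$, and hence $[x_{ik}]\lesssim L^{1/2}$. The function $x_{ik}$ vanishes wherever $x_i$ or $x_k$ does, so (3.8) applies to $x_{ik}e$. Therefore

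$$\sum_k\langle f_0,x_ke\rangle\lesssim L^{1/2}+L^{5/2}R^{-7}\lesssim L/R.$$

Summation over $e$ completes the proof. ∎

### 3.2. General potentials

**Proposition 3.1.** *Assume (A1) and (A2). Among any $\exp(2R^{28})$ or more points satisfying (3.1), there is one with*

$$\|v_k-G(y_k)z_k\|_A\lesssim R^{-1}.$$

*Proof.* In the setting of Section 3.1, we have $G(y_k)=P_kA^{-1}$, so

$$v_k-G(y_k)z_k=(I-P_k)v_k-P_kA^{-1}f_k.$$

The assertion then follows from Lemmas 3.1–3.3. We reduce the general case to this one. After rescaling the potentials, we may assume $|\ell_j|=1$.

Fix $(p,j)$ and write $\Phi=\Phi_{pj}$, $a=a_{pj}$. Choose a nonempty finite set $\mathcal X\subset(a,\infty)$ containing those values $\ell_j\cdot u_p^*$ and $\ell_j\cdot u_{k,p}$ that exceed $a$. Put

$$\psi(x)=\min_{\bar x\in\mathcal X}\big(\Phi'(\bar x)+\Phi''(\bar x)(x-\bar x)\big).$$

By concavity, $\psi\ge\Phi'$ on $(a,\infty)$, and both functions have the same values and left derivatives on $\mathcal X$. Replace $\Phi$ by a primitive $\tilde\Phi$ of $\psi$, extended by $\infty$ for $x<a$. If $a$ is finite, then $\partial\Phi(a)\subset\partial\tilde\Phi(a)$. The sum rule for $\partial\varphi$ holds by (A2). Hence the replacement changes none of $u^*$, $u_k$, $G(y_k)$.

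The function $\psi$ is concave, nondecreasing and piecewise linear. Thus, up to a constant,

$$\tilde\Phi(x)=bx+\tfrac12\omega_0x^2+\tfrac12\sum_i\omega_i\big((c_i-x)^+\big)^2,\qquad x\ge a,$$

with finitely many $\omega_i\ge0$. The linear term only shifts $y^*$ and all $y_k$ by the same vector.

For each positive $\omega_i$, attach a new node $p'$ to $p$ by an edge of weight $\omega_i$. Add $\omega_i|v_{p'}-v_p|^2$ to both $\langle Av,v\rangle$ and $[v]^2$. Impose $\ell_j\cdot v_{p'}\ge c_i$, or $\ell_j\cdot v_{p'}=0$ if $i=0$, and put no load on $p'$. Minimization over $v_{p'}$ reproduces the corresponding term of $\tilde\Phi$. For $i\ge1$, the new constraint is active exactly if $\ell_j\cdot u_p\le c_i$. Elimination of the new nodes from the linearized problem therefore reproduces (2.1).

The enlarged problem has the form of Section 3.1, with the forms $\pm\ell_j$ and the same $\kappa$. Extension by zero preserves the dual norms in (3.1), and restriction to $\mathcal N$ does not increase the energy norm. This proves the assertion. ∎

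### 3.3. Exceptional scales

We now obtain the main result of this section. Set $\vartheta=28+15/\alpha$. Given $w^*$, call $i\in\mathbb Z$ *$\eta$-exceptional* if some $w$ with $2^{i-1}<\|w-w^*\|_M\le2^i$ violates

$$(3.9)\qquad\|H(w)-H(w^*)-S(w)(w-w^*)\|_{M^{-1}}\le\eta\|w-w^*\|_M.$$

**Theorem 3.1.** *Assume (A1)–(A3). For every $w^*\in\mathbb R^m$ and $\eta\in(0,1]$, at most $\exp(c\,\eta^{-\vartheta})$ integers are $\eta$-exceptional. The constant $c$ depends only on $\kappa,\sigma,\alpha$ and $\ell_1,\dots,\ell_J$.*

*Proof.* Take exceptional integers $i_1>i_2>\dots$, finitely many, and corresponding points $w_k$. Put

$$y^*=f-B^Tw^*,\qquad t_k=\sigma2^{i_k},\qquad z_k=-B^T(w_k-w^*)/t_k.$$

In the norm $\|\cdot\|_{A^{-1}}$, the $z_k$ lie in an ellipsoid whose $l$-th semiaxis is at most $l^{-\alpha}$. Discard the axes shorter than $R^{-14}/4$ and cover the unit ball in the remaining ones. This shows that the ellipsoid is covered by $\exp(cR^{15/\alpha})$ sets of diameter $R^{-14}$.

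If one of these sets contains $\exp(2R^{28})$ or more of the $z_k$, then Proposition 3.1 gives an index $k$ with

$$\|H(w_k)-H(w^*)-S(w_k)(w_k-w^*)\|_{M^{-1}}\le\sigma t_k\|v_k-G(y_k)z_k\|_A\le\frac{c'}R\|w_k-w^*\|_M.$$

This is impossible for $R=\max(2,\lceil c'/\eta\rceil)$. Hence there are at most $\exp(cR^{15/\alpha}+2R^{28})$ exceptional integers. ∎

## 4. Nonsmooth Newton methods

### 4.1. Algorithm and convergence results

Fix $\beta\in(0,1)$, $\delta\in(0,\frac12)$ and $\chi\ge0$. We consider the iteration

$$(4.1)\qquad w^{\nu+1}=w^\nu+\rho^\nu d^\nu,\qquad d^\nu=-S_\nu^{-1}H(w^\nu),\qquad S_\nu=S(w^\nu)+\chi\|H(w^\nu)\|_{M^{-1}}M.$$

The step size $\rho^\nu$ is the largest $\rho\in\{1,\beta,\beta^2,\dots\}$ that satisfies the Armijo condition

$$(4.2)\qquad h(w^\nu+\rho d^\nu)\le h(w^\nu)+\rho\delta\langle H(w^\nu),d^\nu\rangle.$$

If $H(w^\nu)=0$, we set $d^\nu=0$. For $\chi=0$ and box constraints, these are the Newton directions of [6]. A positive $\chi$ gives the regularization known from [10], which is needed only if $S(w)$ degenerates far from $w^*$.

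**Theorem 4.1.** *Assume (A1)–(A4) and one of the following conditions:*

(i) *$\chi=0$ and $\|w^0-w^*\|_M\le r\sqrt{\mu/\Lambda}$, which is no restriction if $r=\infty$;*

(ii) *$\chi>0$ and $\|w^0-w^*\|_M\le R_0$, for an arbitrary $R_0>0$.*

*Then, for each $\eta\in(0,1]$, all but at most $\exp(c\,\eta^{-\vartheta})$ steps satisfy*

$$(4.3)\qquad\rho^\nu=1,\qquad\|w^{\nu+1}-w^*\|_M\le\eta\|w^\nu-w^*\|_M.$$

*Moreover, with $\gamma=1/(2\vartheta)$,*

$$(4.4)\qquad\|w^\nu-w^*\|_M\le\Big(\frac{c}{\log^\gamma(\nu+1)}\Big)^\nu\|w^0-w^*\|_M,\qquad\nu\ge1.$$

*The constant $c$ depends only on $\kappa,\sigma,\alpha,\mu,\beta,\delta$ and $\ell_1,\dots,\ell_J$, and in case (ii) also on $\chi,r,R_0$.*

*Proof.* Hidden constants may now depend on the listed quantities. Write $e^\nu=w^\nu-w^*$ and $E_\nu=h(w^\nu)-h(w^*)$, and omit the subscripts $M$ and $M^{-1}$.

*Step 1: linear convergence.* Lemma 2.1, (A4) and convexity give

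$$\tfrac\mu2\min(\|e\|^2,r\|e\|)\le h(w^*+e)-h(w^*)\le\tfrac\Lambda2\|e\|^2.$$

Since $E_\nu$ decreases, the iterates satisfy $\|e^\nu\|\le r$ in case (i) and $\|e^\nu\|\lesssim1$ in case (ii). Using $E_\nu\le\langle H(w^\nu),e^\nu\rangle$, we find in both cases

$$E_\nu\simeq\|e^\nu\|^2\simeq\|H(w^\nu)\|^2.$$

It follows that $S_\nu\simeq M$. In case (ii), the lower bound for $\|e^\nu\|>r$ comes from the regularization.

Since $H$ is Lipschitz, (4.2) now gives $\rho^\nu\gtrsim1$. Hence $E_{\nu+1}\le qE_\nu$ with a uniform $q<1$. In particular, any interval $[b,2b/\eta]$ with $b>0$ contains $\|e^\nu\|$ for only $\lesssim\log(2/\eta)$ indices.

*Step 2: good steps.* Call $\nu$ good if (3.9) holds at $w^*+te^\nu$ for all $t\in[\eta,1]$. In case (ii), require $\|e^\nu\|\le\eta$ as well. By Step 1 and Theorem 3.1, at most $\exp(c\,\eta^{-\vartheta})$ indices are not good.

For good $\nu$,

$$(4.5)\qquad\|e^\nu+d^\nu\|=\|S_\nu^{-1}(S_\nu e^\nu-H(w^\nu))\|\lesssim\eta\|e^\nu\|.$$

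Acceptance of the full step follows by a quantitative form of the argument in [5]. Put $\theta(t)=\langle H(w^*+te^\nu),e^\nu\rangle$. Then $|t\theta'(t)-\theta(t)|\lesssim\eta\|e^\nu\|^2$ for almost every $t\in[0,1]$. For $t\ge\eta$ this follows from Lemma 2.1 and (3.9), and for $t<\eta$ from Lipschitz continuity. Integration gives $|\theta(1)-2E_\nu|\lesssim\eta E_\nu$. Together with (4.5), we obtain

$$\langle H(w^\nu),d^\nu\rangle=-2E_\nu+O(\eta E_\nu),\qquad h(w^\nu+d^\nu)-h(w^*)\lesssim\eta^2E_\nu.$$

Since $\delta<\frac12$, condition (4.2) holds with $\rho=1$ once $\eta$ is below a uniform threshold. Replacing $\eta$ by a small multiple of itself proves (4.3).

*Step 3: the rate.* For large $\nu$, choose $\eta=(2c/\log\nu)^{1/\vartheta}$. At most $\sqrt\nu\le\nu/2$ steps violate (4.3), and no step increases $h$. Thus $E_\nu\le(c'\eta^2)^{\nu/2}E_0$, which implies (4.4). The remaining $\nu$ are covered by enlarging $c$. ∎

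**Remark 4.1.** Condition (A1) cannot be dropped, even for $m=1$. Let $\mathbf 1=(1,\dots,1)^T$, and take $A=I+\mathbf 1\mathbf 1^T$, $K=[0,b]^n$, $B=-\mathbf 1^T$, $C=M=1$, $g=0$. Then (A2)–(A4) hold uniformly in $n$.

Let $u^k$ have the entries $0$ before position $k$, $b/2$ at position $k$, and $b$ after it. Define

$$w^1=1,\qquad w^{k+1}=w^k-\tfrac23(w^k+\mathbf 1^Tu^k),\qquad f_k=(Au^k)_k-w^k.$$

The $j$-th entry of $f+w^k\mathbf 1-Au^k$ vanishes for $j=k$ and equals $w^k-w^j+O(b)$ otherwise. For small $b$, we therefore have $u^k=F^{-1}(f-B^Tw^k)$, $S(w^k)=\frac32$ and $w^*=0$, and full steps are accepted. So $n$ consecutive Newton steps each contract by only about $\frac13$.

### 4.2. A lower bound

The logarithm in (4.4) cannot be replaced by a power of $\nu$, even for scalar unilateral constraints.

**Theorem 4.2.** *Let $\alpha>0$, $\delta<\frac12$ and $\chi=0$. For every sufficiently large $L$, there are a problem with $F=A+\partial I_{[0,\infty)^n}$ and an initial iterate $w^0\neq w^*$ with the following properties. Conditions (A1)–(A4) hold with $N=1$, $\kappa=2$, $\sigma=\mu=1$, $r=\infty$, $C=M=I$, and*

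$$|w^\nu-w^*|\ge(\log L)^{-(2\alpha+5)\nu}\,|w^0-w^*|,\qquad0\le\nu\le L.$$

*Proof.* We use two groups of unknowns. The first recognizes the direction of the current error. The second contains one unknown for each step, which sends the error into the next direction. Hidden constants depend only on $\alpha$.

*Step 1: directions.* For suitable $m\simeq\log L$, there are unit vectors $d_0,\dots,d_L\in\mathbb R^m$ with $\frac14\le d_j\cdot d_k\le\frac34$ for $j\ne k$. For example, take $(1,x)/\sqrt2$ with independent normalized random sign vectors $x$.

For a standard Gaussian vector $\mathsf g$ and arbitrary $c_k\in\mathbb R^m$, we claim

$$(4.6)\qquad\mathbb E\Big(\sum_{k<L}(c_k\cdot\mathsf g)\mathbf 1_{\{d_k\cdot\mathsf g>0\}}\Big)^2\gtrsim(\log L)^{-3}\sum_{k<L}|c_k|^2.$$

We use a Hermite expansion, as is customary for such Gram matrices (cf. [13, 15]). Let $\mathsf h_l$ be the normalized Hermite polynomials, let $l$ be even, and split $c=ad+c^\perp$ with $c^\perp\perp d$. The component of degree $l$ of $(c\cdot\mathsf g)\mathbf 1_{\{d\cdot\mathsf g>0\}}$ is

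$$s\big(al^{-1/2}\mathsf h_l(d\cdot\mathsf g)+(c^\perp\cdot\mathsf g)\,\mathsf h_{l-1}(d\cdot\mathsf g)\big),\qquad s^2=\frac{2^{2-l}}{2\pi(l-1)}\binom{l-2}{l/2-1}\gtrsim l^{-2}.$$

Its squared norm is $\gtrsim l^{-3}|c|^2$.

Under the standard isometry with symmetric tensors, this component is the symmetrization of $b\otimes d^{\otimes(l-1)}$ for some vector $b$. That tensor has squared norm at least $|b|^2/l$. The inner product of two such tensors is at most $|b||b'||d\cdot d'|^{l-2}$ in modulus. Hence the components for different $d_k$ have mutual cosines of modulus at most $l(3/4)^{l-2}$. This is at most $1/(2L)$ for suitable $l\simeq\log L$, and diagonal dominance gives (4.6).

*Step 2: matrices.* Let $Y$ have the $2n'$ rows $\pm\frac14m^{-\alpha}\mathsf g_i^T/\sqrt{2n'}$, with independent samples $\mathsf g_i$. Let $D_k$ be the diagonal projection onto the positive entries of $Yd_k$, and put $X=(D_0Y,\dots,D_{L-1}Y)$. By (4.6) and the law of large numbers, we can fix $Y$ such that no $Yd_k$ has a zero entry and

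$$\|Y\|\le\tfrac12m^{-\alpha},\qquad X^TX\gtrsim(\log L)^{-2\alpha-3}I.$$

Since the rows occur in opposite pairs, $Y^TD_kY=\frac12Y^TY$. Set

$$\eta=(\log L)^{-\alpha-2},\qquad p_k=\eta\big(I+\tfrac12Y^TY\big)d_{k+1}.$$

Then $|p_k|\le2\eta$ and $p_k\cdot d_k\ge\eta/8$.

Let $P$ be the block diagonal matrix with the columns $p_k$ as blocks, and let $Z=X(X^TX)^{-1}P$. For large $L$, we have $\|Z\|\le\frac12$. The columns $z_j$ of $Z$ satisfy

$$(4.7)\qquad Y^TD_kz_k=p_k,\qquad Y^TD_kz_j=0\quad(j\ne k).$$

With thresholds $\theta_k>0$ chosen below, define

$$u=\begin{pmatrix}x\\ \xi\end{pmatrix},\qquad A=\begin{pmatrix}I&-Z\\-Z^T&I\end{pmatrix},\qquad B=-(Y^T,0),\qquad f=\begin{pmatrix}0\\-\theta\end{pmatrix},\qquad g=0.$$

Since $\frac12I\le A\le\frac32I$, condition (A1) holds for the graph whose only edges lead to $o$. Conditions (A2)–(A4) are immediate. We have $w^*=0$ and $H(w)=w+Y^Tx$, where

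$$(4.8)\qquad x=(Yw+Z\xi)^+,\qquad\xi=(Z^Tx-\theta)^+.$$

*Step 3: iterates.* Suppose that the inactive unknowns are $\xi_k$ and the entries of $x$ selected by $D_k$. The full Newton step then solves

$$x=D_k(Yw+z_k\xi_k),\qquad\xi_k=z_k\cdot x-\theta_k,\qquad w+Y^Tx=0.$$

By (4.7), its result is

$$(4.9)\qquad w^{k+1}=\frac{\eta\,\theta_k}{1-|D_kz_k|^2+\eta\,p_k\cdot d_{k+1}}\,d_{k+1}.$$

Starting from $w^0=d_0$, define $\theta_k=(1-\epsilon)\,p_k\cdot w^k$ and $w^{k+1}$ recursively by (4.9). For $0<\epsilon\le\frac12$, this gives

$$\frac{\eta^2}{32}\le\frac{|w^{k+1}|}{|w^k|}\le3\eta^2.$$

In particular, the thresholds stay bounded away from zero as $\epsilon\to0$.

It remains to verify the active sets and the step sizes. At $w=w^k$, put

$$\xi_k=\frac{\epsilon\,p_k\cdot w^k}{1-|D_kz_k|^2}>0,\qquad\xi_j=0\quad(j\ne k),\qquad x=D_k(Yw^k+z_k\xi_k).$$

For small $\epsilon$, the vector $Yw^k+z_k\xi_k$ has the same signs as $Yd_k$. By (4.7), $z_j\cdot x=O(\epsilon)<\theta_j$ for $j\ne k$. Thus $(x,\xi)$ solves (4.8) and has the assumed active set.

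Finally, $h(w^k)=\frac12\langle H(w^k),w^k\rangle+O(\epsilon)$ and $h(w^k)\ge\frac12|w^k|^2$. Both $h(w^{k+1})$ and $\langle H(w^k),w^{k+1}\rangle$ are $O(\eta^2|w^k|^2)$. So (4.2) accepts the full step for large $L$ and small $\epsilon$. The assertion follows, since $\eta^2/32\ge(\log L)^{-2\alpha-5}$ for large $L$. ∎

Theorems 4.1 and 4.2 show that the worst-case error reduction after $\nu$ steps is $\exp(-\Theta(\nu\log\log\nu))$. This proves (1.2).

## 5. Applications

Let $\Omega\subset\mathbb R^d$ be a bounded, connected, polyhedral Lipschitz domain with a shape regular simplicial mesh $\mathcal T$. Neither quasi-uniformity nor an angle condition is required. Let $\mathcal S$ be the space of linear finite elements. We denote by $m_p$ the integrals of its nodal basis functions and by $(u,v)_{\mathcal T}=\sum_pm_p\,u_p\cdot v_p$ the lumped scalar product.

We use two standard facts. First, by elementwise scaling, the $H^1$ norm on $\mathcal S^N$ is uniformly equivalent to the graph norm with

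$$\omega_{pq}=\sum_{T\ni p,q}|T|\,(\operatorname{diam}T)^{-2},\qquad\omega_{po}=m_p.$$

Hence every symmetric bilinear form that is bounded and coercive on $H^1(\Omega)^N$ satisfies (A1). Second, the singular values of the embedding $H^1\subset L^2$, and of all its restrictions, are $O(i^{-1/d})$.

### 5.1. Optimal control with polyhedral control constraints

Consider the minimization of $\frac12\|y-y_0\|_{L^2}^2+\frac12a(u,u)$ subject to a discretized coercive elliptic system $A_{\mathcal S}y=Du$ with a bounded $L^2$ control operator. The nodal values of the control are restricted to a fixed polyhedron with nonempty interior. The form $a$ may be equivalent to the squared $L^2$ norm or to the squared $H^1$ norm.

Elimination of $y$ gives (1.1) with $B=-D$ and $C=A_{\mathcal S}D_{\mathcal S}^{-1}A_{\mathcal S}^T$, where $D_{\mathcal S}$ is the mass matrix. Choose $M=C$. This norm dominates the $H^1$ norm, so (A3) holds with $\alpha=1/d$, and (A4) holds with $\mu=1$ and $r=\infty$. The unregularized method therefore satisfies (4.4) for every initial iterate, with a constant independent of $\mathcal T$ and $y_0$.

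### 5.2. Multicomponent Cahn–Hilliard systems

Consider $J=N+1$ phases. Identify $\mathbb R^N$ with the hyperplane of vectors in $\mathbb R^J$ whose entries sum to zero. Let $\ell_j$ be the orthogonal projection of the $j$-th unit vector onto it. The concentrations are $c_j(u)=1/J+\ell_j\cdot u$. A semi-implicit time step has the form (1.1) on $\mathcal S^N\times\mathcal S^N$ with

$$\varphi(u)=\tfrac12a(u,u)+\sum_{p,j}m_p\big(\Theta\,c_j(u_p)\log c_j(u_p)+I_{[0,\infty)}(c_j(u_p))\big),$$

$$\langle Bu,z\rangle=-(u,z)_{\mathcal T},\qquad\langle Cw,z\rangle=\tau\int_\Omega\mathcal L\nabla w:\nabla z.$$

Here $\Theta\in[0,\Theta_0]$ is the temperature and $\tau$ is the time step. The mobility $\mathcal L$ is measurable, symmetric, bounded and uniformly positive definite. The form $a$ is any symmetric form that is bounded and coercive on $H^1(\Omega)^N$. Typically it is the interfacial energy augmented by a mean value term, as in [6]. We let $M$ induce the $H^1$ norm.

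**Theorem 5.1.** *Let $(u^*,w^*)$ be a solution with*

$$\|u^*\|_{H^1}\le R_1,\qquad\int_\Omega c_j(u^*)\ge m_0>0\quad(j=1,\dots,J).$$

*There are $h_0,r_0>0$ such that the conclusions of Theorem 4.1 hold in the $H^1$ norm on all meshes of size at most $h_0$, in each of the following cases:*

(i) *$\chi=0$ and $\|w^0-w^*\|_{H^1}\le r_0$;*

(ii) *$\chi>0$ and $\|w^0-w^*\|_{H^1}\le R_0$, for an arbitrary $R_0>0$.*

*The constants depend only on $\Omega,N,\tau,\Theta_0,R_1,m_0,\beta,\delta$, the bounds for $a$ and $\mathcal L$, the shape regularity, and in case (ii) on $\chi$ and $R_0$. In particular, they are independent of the mesh size and of $\Theta\in[0,\Theta_0]$.*

The two hypotheses on $u^*$ correspond to an energy bound and to conservation of the phase masses.

*Proof.* Conditions (A1)–(A3) hold with $\alpha=1/d$. It remains to prove (A4). The difficulty is that $C$ vanishes on constants.

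Since $F^{-1}$ is Lipschitz, we can choose $r$ such that $\|w-w^*\|_{H^1}\le r$ implies

$$(5.1)\qquad\|u\|_{H^1}\le R_1+1,\qquad\int_\Omega c_j(u)\ge m_0/2$$

for $u=F^{-1}(y)$, $y=f-B^Tw$. For a unit vector $e\in\mathbb R^N$ and $\epsilon>0$, define $v\in\mathcal S^N$ by

$$v_p=\sum_{i<j}(c_i(u_p)-\epsilon)^+(c_j(u_p)-\epsilon)^+\big((\ell_i-\ell_j)\cdot e\big)(\ell_i-\ell_j).$$

We claim that there is an $\epsilon>0$ such that $(v,e)_{\mathcal T}\ge\epsilon$ for all meshes of size at most $\epsilon$, all simplex-valued $u$ satisfying (5.1), and all unit vectors $e$.

Otherwise, take counterexamples with $\epsilon\to0$. Along a subsequence, the vectors $e$ converge, and the functions $u$ converge weakly in $H^1$ and strongly in $L^2$. The quadrature error tends to zero, because the integrand is a Lipschitz function of $u$. The limits therefore satisfy

$$\sum_{i<j}c_i(u)c_j(u)\big((\ell_i-\ell_j)\cdot e\big)^2=0\qquad\text{a.e. in }\Omega.$$

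The numbers $\ell_j\cdot e$ are not all equal. Let $U$ be the sum of those $c_j(u)$ with $\ell_j\cdot e=\ell_1\cdot e$. Then $U\in H^1(\Omega)$ and $U(1-U)=0$, so $U\equiv0$ or $U\equiv1$. Both contradict (5.1), and the claim follows. We set $h_0=\epsilon$.

Since $\ell_k\cdot(\ell_i-\ell_j)=0$ unless $k\in\{i,j\}$, we have $\ell_k\cdot v_p=0$ whenever $c_k(u_p)\le\epsilon$. Thus $v\in V(y)$. The quadratic form in (2.1), evaluated at $v$, is bounded by a constant times $1+\Theta_0/\epsilon$. The Cauchy–Schwarz inequality for this form gives $\langle G(y)B^Te,B^Te\rangle\gtrsim1$.

Now let $z\in\mathcal S^N$ have mean value $\bar z$. Using $G(y)\le A^{-1}$ and Poincaré's inequality, we obtain

$$|\bar z|^2\lesssim\langle G(y)B^Tz,B^Tz\rangle+\|z-\bar z\|_{L^2}^2\lesssim\langle S(w)z,z\rangle.$$

Together with $\|\nabla z\|_{L^2}^2\lesssim\langle Cz,z\rangle$, this proves (A4). Theorem 4.1 applies with $r_0=r\sqrt{\mu/\Lambda}$. ∎

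For $N=1$ and $\Theta=0$, case (i) gives a mesh-independent domain of superlinear convergence, in the sense of (4.3) and (4.4), for the Cahn–Hilliard problem of [6]. Case (ii) extends it to arbitrary bounded sets of initial iterates.
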